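# A randomly shifted grid gives a short proof that deep learning adapts to anisotropic Besov smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Nitanda showed that least squares over sparse ReLU networks estimates a function of anisotropic Besov smoothness $\beta$, composed with an unknown affine map, at the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}\log^3 n$, where $1/\tilde\beta=\sum_i1/\beta_i$. Their proof rests on a B-spline characterization of the Besov space. We give a short proof that starts from the definition of the space and covers all $0<p,q\le\infty$. We interpolate the target on a randomly shifted grid. The corrections between successive grids are finite differences, so their expected size can be read off from the Besov norm. One random variable then controls both the number of large corrections and the error caused by the small ones. The argument also covers deep compositions, where we show that the originally stated exponent needs a correction.

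## 1 Introduction

Deep networks often learn accurately from high-dimensional inputs, although worst-case rates under isotropic smoothness deteriorate quickly with the dimension. Such rates were established for ReLU networks on Hölder classes by Yarotsky (2017) and Schmidt-Hieber (2020), and on Besov classes by Suzuki (2019). Suzuki and Nitanda (2021), cited below as [SN], explained how direction-dependent smoothness can remove the deterioration. If the target has smoothness $\beta_i$ in direction $i$, the rate depends only on $\tilde\beta=(\sum_i1/\beta_i)^{-1}$.

The difficult step is to pass from the finite differences that define the space to an expansion with controlled coefficients. The target may be discontinuous, so its values on a fixed grid say nothing about it. Moreover, local averages are unbounded on $L^p$ when $p<1$. Existing proofs for this range import a characterization of the space (Table 1).

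**Table 1.** Routes to approximation rates on anisotropic Besov spaces.

| Work | Range | Approximant | Builds on |
|---|---|---|---|
| Akakpo (2012) | $0<p\le\infty$ | piecewise polynomials | estimates of Hochmuth (2002) |
| [SN]; Lee et al. (2025) | $0<p\le\infty$ | sparse networks | norm equivalence of Leisner (2003), $N$-term estimates of Dũng (2011), spline networks of Suzuki (2019) |
| Yang and Fan (2026) | $1\le p\le\infty$ | fully connected networks | multiscale construction of Siegel (2023) |
| This paper | $0<p\le\infty$ | sparse networks | the definition of the norm |

A random shift of the grid removes both obstacles. The expectation of $\sum_z|g(z)|^p$ over a shifted lattice is a multiple of $\|g\|_p^p$, for every measurable $g$ and every $0<p<\infty$. Ordinary Lagrange interpolation is therefore enough. This paper makes two contributions.

- We prove the main estimation theorem of [SN] (Theorem 2, there and here) and its underlying approximation bound. The parameter range and the logarithmic factor are the same. The proof uses no Whitney inequality, quasi-interpolant, extension operator or norm equivalence, and it has no case distinction in $q$. The network construction and the statistical step are proved in full.
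- We obtain the rate for deep compositions from the same expansion. Explicit examples show that wherever our statements depart from those printed in [SN], the printed ones fail in general.

## 2 Problem setting and the model

We observe $n\ge2$ independent pairs
$$y_i=f^{\rm o}(x_i)+\xi_i,$$
where $x_i\sim P_X$ on $\Omega=[0,1]^d$, and $\xi_i\sim N(0,\sigma^2)$ is independent of $x_i$. The risk of an estimator $\hat f$ is $\mathrm E\|\hat f-f^{\rm o}\|_{L^2(P_X)}^2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters of the model, but never on the individual target.

### 2.1 Anisotropic Besov space

For $\beta\in(0,\infty)^d$ put
$$\underline\beta=\min_i\beta_i,\qquad\overline\beta=\max_i\beta_i,\qquad\tilde\beta=\Big(\sum_i1/\beta_i\Big)^{-1},\qquad m=\lfloor\overline\beta\rfloor+1.$$
Let $\Delta_h^mf(x)$ be the $m$th forward difference with step $h\in\mathbb R^d$. It is set to zero unless $x,x+mh\in\Omega$. We write $\|\cdot\|_p$ for the (quasi-)norm of $L^p(\Omega)$.

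**Definition 1.** For $0<p,q\le\infty$, let
$$\|f\|_{B^\beta_{p,q}}=\|f\|_p+\big\|(2^kw_k)_{k\ge0}\big\|_{\ell^q},\qquad w_k=\sup\{\|\Delta_h^mf\|_p:\ |h_i|\le2^{-k/\beta_i}\text{ for all }i\}.$$
The unit ball is denoted by $U(B^\beta_{p,q})$.

Let $f$ lie in the unit ball and let $0<t\le1$. Choosing $k$ with $2^{-k-1}<t^{\beta_i}\le2^{-k}$ gives $\|\Delta^m_{te_i}f\|_p\le2t^{\beta_i}$. Taking one more difference, we get
$$\|f\|_p\le1,\qquad\|\Delta_{te_i}^{m+1}f\|_p\lesssim t^{\beta_i}\qquad(i=1,\dots,d).\tag{1}$$
This is all that our upper bounds use. When $\tilde\beta>1/p$, we identify $f$ with its continuous version (Lemma 5).

### 2.2 Model of the true function

The two models are those of [SN].

**(a) Affine composition model.** The class $\mathcal H_{\rm aff}$ consists of the functions $h(Ax+b)$, where $h\in U(B^\beta_{p,q}([0,1]^{\tilde d}))$, $\tilde d\le d$, and $A\Omega+b\subset[0,1]^{\tilde d}$. As in [SN, Theorems 2 and 6], fixed constants bound the entries of $A$ and $b$, and the density of $Ax+b$ when $x$ is uniform on $\Omega$.

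**(b) Deep composition model.** The class $\mathcal H_{\rm deep}$ consists of the functions $h_H\circ\dots\circ h_1$, where $h_\ell:[0,1]^{d_\ell}\to[0,1]^{d_{\ell+1}}$, $d_1=d$ and $d_{H+1}=1$. Each component of $h_\ell$ lies in $U(B^{\beta^{(\ell)}}_{p,q})$, and $\tilde\beta^{(\ell)}>1/p$. Define
$$\alpha_\ell=\underline\beta^{(\ell)}\Big(1-\frac1{p\tilde\beta^{(\ell)}}\Big),\qquad\beta^*=\min_{1\le\ell\le H}\ \tilde\beta^{(\ell)}\prod_{k=\ell+1}^H(\alpha_k\wedge1).\tag{2}$$

**Related work.** Each ingredient of our proof has a precedent.

- Runovskii (1994) averaged over shifted nodes for trigonometric approximation in $L^p$ with $p<1$. Heinrich (2009) used randomly shifted interpolation to recover Sobolev functions.
- Coefficients given by finite differences are familiar from the Faber–Schauder series. Dũng (2016) gives higher-order versions. Bonito et al. (2024) use piecewise polynomial interpolation for continuous Besov functions.
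- Level-dependent selection of coefficients is standard in nonlinear approximation (DeVore, 1998; Birgé and Massart, 2000).
- Lemma 3 is Yarotsky's (2017) multiplication network, in the form used by Schmidt-Hieber (2020), with a wider sawtooth as in Lu et al. (2021). Lemma 4 is a standard risk bound (cf. Barron, 1991; Schmidt-Hieber, 2020).
- Lemma 5 is a known embedding (Triebel, 2011; [SN, Proposition 1]). The resulting exponent (2) already appears in Yang and Fan (2026).

Our contribution is the short route through Lemmas 1 and 2, together with the examples in Appendix D.

## 3 Approximation error analysis

Let $\eta(x)=\max\{x,0\}$. The class $\Phi(L,W,S,B)$ consists of the real-valued compositions of $L\ge2$ affine maps, with $\eta$ applied coordinatewise between them. Hidden layers have width at most $W$. At most $S$ weights and biases are nonzero, and all of them lie in $[-B,B]$. We write
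$$R_r(\mathcal F,\mathcal H)=\sup_{f\in\mathcal H}\inf_{g\in\mathcal F}\|f-g\|_r.$$

**Proposition 1 (Approximation on the anisotropic Besov space).** Let $0<p,q,r\le\infty$ and $\tilde\beta>(1/p-1/r)_+$. For every $c>0$ there is a constant $B_0\ge1$ such that, for all $N\ge2$ and $L\ge c\log N$,
$$R_r\big(\Phi(L,N,LN,B_0),\,U(B^\beta_{p,q})\big)\lesssim N^{-\tilde\beta}.$$

The implied constant depends on $c$. Allowing every $c>0$ lets us cover the explicit architecture of [SN] without tracking its constants. The bound extends to both composition models.

**Theorem 1 (Composition models).** For every $c>0$ there is a constant $B_0\ge1$ such that the following hold for all $N\ge2$ and $L\ge c\log N$.

(a) If $\tilde\beta>(1/p-1/r)_+$, then $R_r(\Phi(L,N,LN,B_0),\mathcal H_{\rm aff})\lesssim N^{-\tilde\beta}$.

(b) If none of $\alpha_2,\dots,\alpha_H$ equals $1$, then $R_\infty(\Phi(L,N,LN,B_0),\mathcal H_{\rm deep})\lesssim N^{-\beta^*}$. Otherwise this holds with an additional power of $\log N$.

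Both results are proved in Appendix A.

## 4 Estimation error analysis

Fix $F\ge1$ and write $\bar f=\min\{\max\{f,-F\},F\}$. The estimator $\hat f$ minimizes $\sum_i(y_i-g(x_i))^2$ over $g\in\{\bar f:f\in\Phi(L,W,S,B)\}$. We call an architecture, indexed by $N$, *admissible* if for large $N$
$$L\asymp\log N,\qquad N\le W\le N^{O(1)},\qquad LN\le S\lesssim N\log N,\qquad B_0\le B\le N^{O(1)}.\tag{3}$$
Here $B_0$ is the constant of Theorem 1, for a value of $c$ with $L\ge c\log N$.

**Theorem 2 (Affine composition model).** Let $0<p,q\le\infty$ and $\tilde\beta>(1/p-1/2)_+$, and let $P_X$ have a bounded density. Take any admissible architecture with $N\asymp n^{1/(2\tilde\beta+1)}$. Then, uniformly over $f^{\rm o}\in\mathcal H_{\rm aff}$ with $\|f^{\rm o}\|_\infty\le F$,
$$\mathrm E\|\hat f-f^{\rm o}\|^2_{L^2(P_X)}\lesssim n^{-\frac{2\tilde\beta}{2\tilde\beta+1}}\log^3n.$$

**Theorem 3 (Deep composition model).** Let $0<p,q\le\infty$ and let $P_X$ be arbitrary. Take any admissible architecture with $N\asymp n^{1/(2\beta^*+1)}$. If none of $\alpha_2,\dots,\alpha_H$ equals $1$, then uniformly over $f^{\rm o}\in\mathcal H_{\rm deep}$,
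$$\mathrm E\|\hat f-f^{\rm o}\|^2_{L^2(P_X)}\lesssim n^{-\frac{2\beta^*}{2\beta^*+1}}\log^3n.$$
Otherwise this holds with a larger power of $\log n$.

The proofs are in Appendix B.

**Comparison with the original architecture.** In [SN] one chooses a sufficiently large spline order $\mu$ and sets
$$L_1=3+2\Big\lceil\log_2\frac{3^{d\vee\mu}N^{\tilde\beta}\log N}{c_{(d,\mu)}}+5\Big\rceil\lceil\log_2(d\vee\mu)\rceil,\qquad W_1=W_0N,\qquad S_1=[(L_1-1)W_0^2+1]N.$$
Here $c_{(d,\mu)}$ is a constant and $W_0=6d\mu(\mu+2)+2d$. The weight bound $B_1$ is an unspecified constant times a nonnegative power of $N$.

This architecture satisfies (3), and so do its versions for the two composition models. Thus Proposition 1, Theorem 1(a) and Theorem 2 contain Proposition 2, Theorem 6 and Theorem 2 of [SN], respectively. The only proviso is that in dimension one we take $\mu\ge2$, which is always allowed. For $d=\mu=1$ the formula collapses to $L_1=3$, and the printed bounds can fail (Example 3).

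**Comparison with the original deep composition rate.** Theorems 1 and 3 of [SN] have $\underline\beta^{(k)}-1/p$ in place of $\alpha_k$ in (2). The two resulting factors agree when $p=\infty$, $d_k=1$ or $\alpha_k\ge1$. In other cases the printed rate can be faster than any estimator achieves (Example 1). The additional logarithms at $\alpha_k=1$ also cannot be dropped in general (Example 2).

## 5 Conclusion

The anisotropic Besov rate for deep ReLU networks follows from Lagrange interpolation, an average over shifts, and thresholding. The exponent $\tilde\beta$ appears because we always refine the direction whose current error is largest.

**Limitations of this work.** We treat the upper bounds. The minimax lower bounds and the lower bounds for linear estimators in [SN] are separate results and are not reproved. We do not recover the sharper width–depth approximation rates of Yang and Fan (2026) for fully connected networks. Our constants depend on the dimension, and we assume exact empirical risk minimization.

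---

# Appendix

## A Proofs of approximation error bounds

Write $s=\tilde\beta$, and fix a Borel representative of $f\in U(B^\beta_{p,q})$.

### A.1 Interpolation on a shifted grid

**The grids.** Start with mesh widths $t_{0,i}=1/(2m)$. To pass from level $k-1$ to level $k$, halve the width in one direction $i$ for which $t_{k-1,i}^{\beta_i}$ is largest.

The ratio of the largest to the smallest $t_{k,i}^{\beta_i}$ never exceeds the maximum of its initial value and $2^{\overline\beta}$. Since $\prod_it_{k,i}=(2m)^{-d}2^{-k}$, it follows that
$$t_{k,i}^{\beta_i}\asymp2^{-ks}\qquad(i=1,\dots,d).\tag{4}$$

Draw one point $u$ uniformly from $\Omega$ and put $\Lambda_k=\Omega\cap\prod_i(u_i+t_{k,i}\mathbb Z)$. Each $1/t_{k,i}$ is an integer, so $u_i$ is uniform modulo $t_{k,i}$. Hence, for Borel $g$ and $p<\infty$,
$$\mathrm E\sum_{z\in\Lambda_k}|g(z)|^p=(2m)^d\,2^k\,\|g\|_p^p.\tag{5}$$
For $p=\infty$ we use instead that $\max_{z\in\Lambda_k}|g(z)|\le\|g\|_\infty$ almost surely.

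**The interpolant.** Consider one variable, with shift $u$ and width $t\le1/(2m)$. A *cell* is an interval $u+mt[j,j+1]$, $j\in\mathbb Z$, that is contained in $[0,1]$. There is at least one cell. The $m+1$ lattice points of a cell are its *nodes*.

On each cell, interpolate at the nodes by a polynomial of degree at most $m$. Continue the first polynomial to $0$ and the last to $1$. This is a projection onto the continuous piecewise polynomials of degree at most $m$ that break only where two cells meet. Halving $t$ splits every cell in two, so the new range contains the old one.

The basis function of a node $z$ vanishes for $|x-z|>2mt$ and has at most three breakpoints. Each nonzero piece is a Lagrange polynomial $\prod_{z'}(x-z')/(z-z')$ with $m$ factors. In particular, the basis function is $O(1)$ and has Lipschitz constant $O(1/t)$, uniformly in $u$.

Taking tensor products at level $k$ gives a node set $G_k\subset\Lambda_k$ and an operator
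$$I_kg=\sum_{z\in G_k}g(z)\phi_{k,z},\qquad I_kI_{k-1}=I_{k-1}.$$
The functions $\phi_{k,z}$ are uniformly bounded, have supports of volume $O(2^{-k})$, and overlap $O(1)$ times. Therefore, for $0<r\le\infty$,
$$\Big\|\sum_za_z\phi_{k,z}\Big\|_r\lesssim2^{-k/r}\|a\|_{\ell^r}.\tag{6}$$
With $I_{-1}=0$, we have
$$I_kf-I_{k-1}f=I_k(f-I_{k-1}f)=\sum_{z\in G_k}c_{k,z}\phi_{k,z},\qquad c_{k,z}:=f(z)-I_{k-1}f(z).\tag{7}$$

**Lemma 1.**

(i) If $p<\infty$, then $\mathrm E\sum_z|c_{k,z}|^p\lesssim2^{k(1-sp)}$. If $p=\infty$, then $\max_z|c_{k,z}|\lesssim2^{-ks}$ almost surely.

(ii) Almost surely, a subsequence of $(I_kf)$ converges to $f$ in measure.

*Proof.* (i) For $k=0$ this is (5). For $k\ge1$, let $i$ be the direction just refined, let $t=t_{k,i}$, and let $z\in G_k$.

The other coordinates of $z$ are already nodes at level $k-1$. So $I_{k-1}f(z)$ is the value at $z$ of the univariate polynomial that interpolates $f$ at the points
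$$z+(j+2l)te_i\in\Omega,\qquad l=0,\dots,m,$$
for some integer $j$. These points lie within $4mt$ of $z$.

Take the shortest run of consecutive points of $\Lambda_k$ on this line that contains these points and $z$. Then $c_{k,z}$ is a linear functional of the values of $f$ on the run, and the functional depends only on $m$ and $j$. It vanishes on polynomial sequences of degree at most $m$. Those sequences form the common kernel of the $(m+1)$th differences along the run, so the functional is a linear combination of these differences.

Only finitely many $j$ occur, and hence
$$|c_{k,z}|\lesssim\sum_{|l|\le4m}|\Delta^{m+1}_{te_i}f(z+lte_i)|.$$
By (5), (1) and (4),
$$\mathrm E\sum_z|c_{k,z}|^p\lesssim2^k\|\Delta_{te_i}^{m+1}f\|_p^p\lesssim2^{k(1-sp)}.$$
For $p=\infty$, take maxima instead.

(ii) We may assume $p<\infty$. By (5) and (6), $\mathrm E\|I_kg\|_p^p\lesssim\|g\|_p^p$ for every $g\in L^p$. If $g$ is continuous, then $I_kg\to g$ uniformly in $x$ and $u$, because $I_k$ is local, uniformly bounded and reproduces constants. Thus
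$$\limsup_k\mathrm E\|I_kf-f\|_p^p\lesssim\|f-g\|_p^p$$
for every continuous $g$. By density the left side is zero. Fatou's lemma gives $\liminf_k\|I_kf-f\|_p=0$ almost surely. ∎

### A.2 Keeping the large coefficients

**Lemma 2.** Let $s>(1/p-1/r)_+$. There is a constant $C_0$ such that, for every $N=2^K\ge2$,
$$\Big\|f-\sum_{\nu=1}^{M}a_\nu P_\nu\Big\|_r\lesssim N^{-s}$$
for some $M\lesssim N$ and $|a_\nu|\le N^{C_0}$. Each $P_\nu$ is a product of $dm$ factors of the form $1$ or $\eta(x_i-v)$ with $v\in[0,1]$. In particular, the case $N=2$ gives $\|f\|_r\lesssim1$.

*Proof.* Lowering $p$ enlarges the unit ball. Replace $p$ by $r$ if $p>r$, and by $2/s$ if $p=r=\infty$. We may then assume
$$p<\infty,\qquad p\le r,\qquad\kappa:=\tfrac12(s-1/p+1/r)>0.$$

For $k=K+j$ with $j\ge1$, set $\tau_k=N^{-s}2^{j(1/r-\kappa)}$. Call $c_{k,z}$ *large* if $|c_{k,z}|>\tau_k$, and *small* otherwise. Define
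$$Z=\sum_{z\in G_K}|f(z)|^p+\sum_{k>K}\sum_{z\in G_k}|c_{k,z}/\tau_k|^p.$$
By (5) and Lemma 1(i),
$$\mathrm EZ\lesssim N+\sum_{k>K}2^{k(1-sp)}\tau_k^{-p}=N+N\sum_{j\ge1}2^{-jp\kappa}\lesssim N.$$
Fix a shift for which $Z\lesssim N$ and Lemma 1(ii) holds. There are at most $Z$ large coefficients.

By (6), every subset $E\subset G_k$ satisfies
$$\Big\|\sum_{z\in E}c_{k,z}\phi_{k,z}\Big\|_r\lesssim N^{-s-1/r}\,2^{-\kappa j}\,\big\|(c_{k,z}/\tau_k)_{z\in E}\big\|_{\ell^r}.\tag{8}$$
Since $p\le r$, the last norm is always at most $Z^{1/p}$. It is at most $Z^{1/r}$ if all coefficients in $E$ are small.

In particular, the increments (7) decay geometrically in $L^r$. So $I_kf$ converges in $L^r$, and by Lemma 1(ii) its limit is $f$. When $r<1$ we sum $r$th powers, here and below; the series remain geometric.

Keep $I_Kf$ and the large terms with $j\le K/(p\kappa)$, and discard everything else. By (8) the error is at most a constant times
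$$N^{-s}\sum_{j\ge1}2^{-\kappa j}+N^{-s+1/p}\sum_{j>K/(p\kappa)}2^{-\kappa j}\lesssim N^{-s}.$$
We have kept at most $|G_K|+Z\lesssim N$ terms. Their levels are $O(K)$, and their coefficients are $N^{O(1)}$ by the definition of $Z$.

Finally, a univariate basis function is a linear combination of $1$ and the powers $\eta(x-v)^l$, $1\le l\le m$, where $v$ is $0$ or a breakpoint. To see this, expand its first piece at $0$, and expand the difference of adjacent pieces at each breakpoint. By the Lagrange formula the coefficients are $O(t^{-m})$. Hence each $\phi_{k,z}$ is a combination of $O(1)$ products of the stated form, with coefficients $O(2^{km})=N^{O(1)}$. ∎

### A.3 Proof of Proposition 1

**Lemma 3 (Multiplication).** Let $D,J\ge1$ and $Q\ge2$ be integers, and let $|a|\le Q^J$. A network with at most $2DJ$ hidden layers and no output bias approximates $ay_1\cdots y_D$ on $[0,1]^D$ within $DQ^{-J}$. Its width and parameters are bounded in terms of $D$ and $Q$ alone.

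*Proof.* On $[0,1]$, let $\psi(y)=y(1-y)$ and $T(y)=\operatorname{dist}(Qy,2\mathbb Z)$. Let $\psi_1$ be the piecewise linear interpolant of $\psi$ at the points $i/Q$. On $[i/Q,(i+1)/Q]$,
$$\psi(y)-\psi_1(y)=\Big(y-\frac iQ\Big)\Big(\frac{i+1}Q-y\Big)=Q^{-2}\psi(T(y)).$$
Iterating shows that $\psi_J=\sum_{j=0}^{J-1}Q^{-2j}\psi_1\circ T^{j}$ is within $Q^{-2J}/4$ of $\psi$.

Both $T$ and $\psi_1$ are linear combinations of $\eta(y-i/Q)$, $0\le i<Q$. So $J$ hidden layers of $Q+1$ units compute $\psi_J$, the extra unit carrying the nonnegative partial sum.

Substitute $\psi_J$ for $\psi$ in the identity
$$xy=\tfrac12\big(x+y+\psi(x)+\psi(y)\big)-2\psi\big(\tfrac{x+y}2\big),$$
and clip the result to $[0,1]$ by $w\mapsto\eta(w)-\eta(w-1)$. This multiplies two numbers in $[0,1]$ within $Q^{-2J}$, using $J+1$ hidden layers. Doing so $D-1$ times, while carrying the unused inputs, gives $y_1\cdots y_D$ within $DQ^{-2J}$. Finish with $J$ layers $w\mapsto\eta(Qw)$ and the output weight $aQ^{-J}$. ∎

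*Proof of Proposition 1.* For bounded $N$ the zero network suffices, since $\|f\|_r\lesssim1$. So let $N$ be large.

Apply Lemma 2 with a power of two $N'\le N$, to be chosen below. We may assume $C_0\ge1+s$. Fix $Q$ with $2dmC_0/\log Q\le c/2$, and put $J=\lceil C_0\log N'/\log Q\rceil$.

Compute the factors of all the $P_\nu$ in one hidden layer. Apply Lemma 3 to the terms $a_\nu P_\nu$ in parallel, and add the outputs. The additional uniform error is $O(N'Q^{-J})=O(N'^{-s})$. The depth is at most $2dmJ+2\le c\log N$, and we pad it to $L$ using $w=\eta(w)-\eta(-w)$.

All parameters are bounded by a constant. Each layer has at most $C_1N'$ units and $C_1N'$ nonzero parameters, for a constant $C_1\ge1$. Take $N'$ to be the largest power of two not exceeding $N/C_1$. ∎

### A.4 Proof of Theorem 1

Again only large $N$ needs an argument. We enlarge $B_0$ by constant factors where necessary.

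(a) Approximate $h$ by Proposition 1 with $N'=\lfloor N/(d+2)\rfloor$, and merge $x\mapsto Ax+b$ into the first layer. The parameters stay bounded, and at most $LN'+(d+1)N'\le LN$ of them are nonzero. Since $Ax+b$ has a bounded density, the $L^r$ error grows by at most a constant factor.

(b) Apply Proposition 1 to each component of each $h_\ell$, with $r=\infty$, depth $\lfloor L/(2H)\rfloor$ and width $\lfloor\varepsilon N\rfloor$. Clip the outputs to $[0,1]$. This gives maps $\check h_\ell$ with $\|h_\ell-\check h_\ell\|_\infty\lesssim N^{-\tilde\beta^{(\ell)}}$.

Their composition, padded to depth $L$, has width $O(\varepsilon N)$ and $O(\varepsilon LN)$ nonzero parameters, all bounded. For a small fixed $\varepsilon$ it lies in $\Phi(L,N,LN,B_0)$.

Let $\mathcal E_\ell=\|h_\ell\circ\dots\circ h_1-\check h_\ell\circ\dots\circ\check h_1\|_\infty$. Then $\mathcal E_1\lesssim N^{-\tilde\beta^{(1)}}$. The triangle inequality and Lemma 5 give
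$$\mathcal E_\ell\lesssim N^{-\tilde\beta^{(\ell)}}+\mathcal E_{\ell-1}^{\alpha_\ell\wedge1}\qquad(\ell\ge2,\ \alpha_\ell\ne1).$$
By induction, $\mathcal E_H\lesssim N^{-\beta^*}$. By the last part of Lemma 5, each step with $\alpha_\ell=1$ costs an additional power of $\log N$. ∎

## B Proofs of estimation error bounds (Theorems 2 and 3)

In this section $\|\cdot\|$ is the norm of $L^2(P_X)$.

**Lemma 4.** Suppose that $|f^{\rm o}|\le F$ and $B\ge1$, and put $\Gamma=B(\max\{W,d\}+1)$. Then
$$\mathrm E\|\hat f-f^{\rm o}\|^2\le4\inf_{f\in\Phi(L,W,S,B)}\|f-f^{\rm o}\|^2+C\,\frac{SL\log(n\Gamma)}n,$$
where $C$ depends only on $F$ and $\sigma$.

*Proof.* We first construct a finite net. The outputs of layer $l$ are bounded by $\Gamma^l$. Round all parameters toward zero to multiples of $\varepsilon=(nL\Gamma^L)^{-1}$. The resulting changes $\delta_l$ of the layer outputs satisfy $\delta_l\le\Gamma\delta_{l-1}+\varepsilon\Gamma^l$, so $\delta_L\le1/n$.

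The clipped rounded networks therefore form a uniform $1/n$-net $\mathcal G$ of the clipped class. There are at most $L\Gamma^2$ parameter positions, so
$$\log|\mathcal G|\le S\log\big(L\Gamma^2(2B/\varepsilon+1)\big)\lesssim SL\log(n\Gamma).$$

For $|g|\le F$, put $v=g-f^{\rm o}$ and define
$$\mathcal L(g)=\sum_i\big[(y_i-g(x_i))^2-\xi_i^2\big]=\sum_i\big[v(x_i)^2-2\xi_iv(x_i)\big],\qquad Y(g)=\frac n4\|v\|^2-\mathcal L(g).$$
Let $\lambda=(4\sigma^2+2F^2)^{-1}$. Integrate out the Gaussian noise, and then use $e^{-t}\le1-t/2$ on $[0,1]$:
$$\mathrm Ee^{-\lambda(v(x_1)^2-2\xi_1v(x_1))}=\mathrm Ee^{-\lambda(1-2\lambda\sigma^2)v(x_1)^2}\le\mathrm Ee^{-\lambda v(x_1)^2/2}\le e^{-\lambda\|v\|^2/4}.$$
By independence, $\mathrm Ee^{\lambda Y(g)}\le1$. Jensen's inequality then gives $\mathrm E\max_{g\in\mathcal G}Y(g)\le\lambda^{-1}\log|\mathcal G|$.

Moving $g$ uniformly by at most $1/n$ changes $Y(g)$ by at most $5F+\frac2n\sum_i|\xi_i|$. Hence
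$$\frac n4\,\mathrm E\|\hat f-f^{\rm o}\|^2\le\mathrm E\mathcal L(\hat f)+\lambda^{-1}\log|\mathcal G|+5F+2\sigma.$$
Finally, for every $f\in\Phi(L,W,S,B)$,
$$\mathrm E\mathcal L(\hat f)\le\mathrm E\mathcal L(\bar f)=n\|\bar f-f^{\rm o}\|^2\le n\|f-f^{\rm o}\|^2.\qquad∎$$

*Proof of Theorems 2 and 3.* The risk never exceeds $4F^2$, so we may take $n$ large. By (3), the network class contains $\Phi(L,N,LN,B_0)$, and $SL\log(n\Gamma)\lesssim N\log^3n$.

In the affine model, $\|\cdot\|\lesssim\|\cdot\|_2$ because $P_X$ has a bounded density. Lemma 4 and Theorem 1(a) with $r=2$ give
$$\mathrm E\|\hat f-f^{\rm o}\|^2\lesssim N^{-2\tilde\beta}+\frac{N\log^3n}n.$$
Substituting $N\asymp n^{1/(2\tilde\beta+1)}$ proves Theorem 2. For Theorem 3, use Theorem 1(b) and $\beta^*$ instead. ∎

## C Embedding theorem

This section is needed only for the deep composition model.

**Lemma 5.** Let $s=\tilde\beta>1/p$, $\alpha=\underline\beta(1-1/(ps))$ and $\rho=p\wedge1$. Every $f\in U(B^\beta_{p,q})$ has a continuous version. If $\alpha\ne1$, this version satisfies
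$$|f(x)-f(y)|\lesssim\delta^{\alpha\wedge1}\qquad\text{whenever }\|x-y\|_\infty\le\delta\le1.$$
If $\alpha=1$, the bound holds with the additional factor $\log^{1/\rho}(e/\delta)$.

*Proof.* Put $M_k=\max_z|c_{k,z}|$ and $\delta_k=2^{-ks/\underline\beta}\asymp\min_it_{k,i}$. Lemma 1(i) and Jensen's inequality give $\mathrm EM_k^\rho\lesssim\delta_k^{\alpha\rho}$.

Hence, almost surely, $\sum_kM_k<\infty$ and $I_kf$ converges uniformly. By Lemma 1(ii) the limit is a continuous version of $f$. Such a version is unique, so it does not depend on the shift.

The increment (7) has size $O(M_k)$ and Lipschitz constant $O(M_k/\delta_k)$. Taking $\rho$th powers and expectations gives
$$|f(x)-f(y)|^\rho\lesssim\sum_{\delta_k\le\delta}\delta_k^{\alpha\rho}+\delta^\rho\sum_{\delta_k>\delta}\delta_k^{(\alpha-1)\rho}.$$
For $\alpha\ne1$, summing the geometric series gives $O(\delta^{(\alpha\wedge1)\rho})$. For $\alpha=1$, the second sum has $O(\log(e/\delta))$ terms, each equal to $1$. ∎

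## D Necessity of the corrections

None of the preceding proofs uses this section. We take $d=1$, $q=\infty$, $\sigma=1$ and $P_X$ uniform. The letter $\varepsilon$ denotes a sufficiently small positive constant.

Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. For $w\in\{0,1\}^M$, let
$$g_w(x)=\sum_{j=0}^{M-1}w_j\chi(Mx-j).$$
We have $\|\Delta_t^mg_w\|_\infty\lesssim\min\{1,M|t|\}^m\le(M|t|)^\beta$. Hence $\varepsilon M^{-\beta}g_w\in U(B^\beta_{p,\infty})$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that probability laws are indexed by $\{0,1\}^M$, and that laws at Hamming distance one have Kullback–Leibler divergence at most $\theta$. Then every estimator of $w$ has worst-case expected Hamming loss at least $Me^{-\theta}/4$.

For the regression functions $ag_w$, each differing coordinate contributes $a^2\|\chi\|_2^2/M$ to the squared $L^2$ distance. It contributes $n/2$ times that amount to the divergence. Passing from an estimator to its nearest $ag_w$, we obtain
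$$na^2\lesssim M\quad\Longrightarrow\quad\inf_{\hat f}\max_w\mathrm E\|\hat f-ag_w\|_2^2\gtrsim a^2.\tag{9}$$

**Example 1 (The exponent).** Take $H=2$, $d_2=2$, $p=1$, $\beta^{(1)}=2$ and $\beta^{(2)}=(5/2,5/2)$. Theorem 3 of [SN] asserts the rate $n^{-5/7}\log^3n$.

Choose $\zeta\in C_c^\infty(\mathbb R^2)$, nonnegative on $[0,\infty)^2$, with $\zeta(y_1,0)=y_1$ for $0\le y_1\le1$. Set
$$h_1=(\varepsilon M^{-2}g_w,\,0),\qquad h_2(y)=\varepsilon M^{-1}\zeta(M^2y).$$
By scaling,
$$\|\Delta_v^3h_2\|_1\lesssim\varepsilon M^{-5}\min\{1,M^2|v|\}^3\le\varepsilon|v|^{5/2}.$$
So $h_2\circ h_1=\varepsilon^2M^{-1}g_w$ lies in $\mathcal H_{\rm deep}$.

With $M\asymp n^{1/3}$, (9) shows that every estimator has worst-case risk $\gtrsim n^{-2/3}$. This contradicts the printed rate. By Lemma 4 it also contradicts Theorem 1 of [SN]. Formula (2) gives $\alpha_2=1/2$ and $\beta^*=1$, so our Theorem 3 has the right exponent here.

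**Example 2 (The borderline case).** Take $H=7$, $p=\infty$, and $d_\ell=\beta^{(\ell)}=1$ for all $\ell$. Theorem 3 of [SN] asserts the rate $n^{-2/3}\log^3n$. With $v=M^{-1/2}$, set
$$h_1=\varepsilon M^{-1}g_w,\qquad h_\ell(y)=\varepsilon y\log\frac e{\max\{y,v\}}\quad(\ell=2,\dots,7).$$

For $\ell\ge2$, the measure $-h_\ell''/\varepsilon$ is a unit mass at $v$ plus the density $1/y$ on $(v,1]$. A second difference with step $t>0$ integrates $h_\ell''$ against a hat function that is bounded by $\min\{t,y\}$ and has support of length $2t$. Thus $|\Delta_t^2h_\ell|\le3\varepsilon t$, and $h_\ell$ lies in the unit ball.

For large $M$ all intermediate values lie in $[0,v]$. The composition is then $ag_w$ with $a\asymp M^{-1}\log^6M$. Taking $M\asymp n^{1/3}\log^4n$ in (9) gives the lower bound $n^{-2/3}\log^4n$.

**Example 3 (Spline order one in dimension one).** Take $d=\mu=1$, $p=r=2$ and $\beta=2/5$. The architecture of [SN] has $L=3$, $S\lesssim N$ and $B\lesssim N^{1/10}$.

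For a continuous piecewise linear $g$ on $\mathbb R$, let $V(g)$ be the total variation of its sequence of slopes, with a zero added at each end. This is a seminorm, and $V(\eta\circ g)\le V(g)$. Indeed, on a bounded component of $\{g<0\}$ the slopes change sign, so replacing them by one zero cannot increase the variation. On an unbounded component, the added zero plays the same role.

Applying this layer by layer gives $V(g)\le2SB^3\lesssim N^{13/10}$ for every network in the class. Clipping at most doubles the bound. Two integrations by parts then give
$$\Big|\int_0^1g(x)\cos(2\pi Mx)\,dx\Big|\lesssim N^{13/10}M^{-2}.$$

The function $f(x)=\varepsilon M^{-2/5}\cos(2\pi Mx)$ lies in the unit ball. For $M=\lceil N^{9/10}\rceil$ and large $N$, every network $g$ in the class, clipped or not, satisfies
$$\|f-g\|_2\ge\tfrac\varepsilon2M^{-2/5}-O(N^{-1/2})\gtrsim N^{-9/25}.$$
This exceeds $N^{-2/5}$ by a power of $N$. Both the approximation bound and the estimation bound therefore fail for this degenerate architecture.
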